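# Modelling transition dynamics in MDPs is harder than controlling them

Claude

*Autonomous unpublished manuscript*

## Abstract

An RKHS embedding of the dynamics of a Markov decision process (MDP) estimates conditional expectations by signed combinations of observed states. To plan with it, one commonly turns it into a Markov kernel, or at least a sup-norm non-expansion. We determine the computational cost of this requirement in linear MDPs with linear rewards and two actions. In this setting the signed embedding gives near-optimal policies for all rewards in polynomial time, and an equally useful Markov kernel can be found from polynomially many samples. We prove that, if one-way functions exist, a simulator that is good for planning can be learnt in polynomial time *if and only if* halfspaces with a margin can be learnt agnostically in polynomial time. The equivalence holds for every discount factor, for signed non-expansive models as well as Markov kernels, and under full coverage. We also show directly that learning a simulator for the quadratic kernel on the Boolean cube would break learning parity with noise, even if transitions can be queried anywhere. Under this standard assumption, therefore, an MDP can be efficiently solvable for every linear reward while no useful simulator of it can be learnt efficiently.

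## 1. Introduction

### 1.1. Preliminaries

The state space $\mathcal X$ consists of the bit strings of a given length. We put $\mathcal A=\{0,1\}$ and $\mathcal Z=\mathcal X\times\mathcal A$. A rational discount factor $\gamma\in(0,1)$ is fixed, and $h:=1/(1-\gamma)$. For a transition kernel $P$ we write $Pf(z):=\mathbb E_{X\sim P(\cdot|z)}[f(X)]$. The value of a policy $\pi$ is $V^\pi$, and the optimal value and action-value functions are $V^*$ and $Q^*$.

A feature map $\phi:\mathcal Z\to\mathbb R^d$ with $\|\phi\|\le1$ defines the kernel $K(z,z')=\phi(z)\cdot\phi(z')$ and the RKHS $\mathcal H_K=\{\theta\cdot\phi:\theta\in\mathbb R^d\}$. The learner is given a circuit for $\phi$ and an i.i.d. sample $(z_i,x_i')_{i\le m}$, where $z_i\sim\nu$ and $x_i'\sim P(\cdot|z_i)$. We call $(\phi,\nu,P)$ an *instance of size $n$* if the length of a state, the dimension $d$ and the size of the circuit are at most $n$, and

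$$Pf\in\mathcal H_K\ \text{ for all } f:\mathcal X\to\mathbb R,\qquad \Sigma:=\mathbb E_\nu[\phi\phi^\top]\succeq I/n. \tag{1}$$

The reward is chosen from $\mathcal R:=\{r\in\mathcal H_K:\|r\|_\infty\le1\}$ and is revealed only after the dynamics have been modelled. These are the linear MDPs of Jin et al. (2020), with well-conditioned data.

A learner is *efficient* if its running time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$, where $\epsilon$ and $\delta$ are its accuracy and failure probability. We ignore exponentially small rounding errors. A quantity is *negligible* if it is eventually smaller than every inverse polynomial.

A *simulator* is a randomised circuit that maps $z\in\mathcal Z$ to a state $X'$. A *weighted simulator* also outputs a weight $w\in[-1,1]$, and represents the operator $\widehat Pf(z):=\mathbb E[wf(X')]$. Ordinary simulators have $w=1$. Since $\widehat P$ is a sup-norm non-expansion, the equations

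$$\widehat Q=r+\gamma\widehat P\widehat V,\qquad \widehat V=\max_a\widehat Q(\cdot,a)$$

have a unique solution. Let $\widehat\pi$ be greedy for $\widehat Q$. We judge a model only by its *planning loss* in the true MDP,

$$\ell_r(x):=V^*(x)-V^{\widehat\pi}(x).$$

The cost of computing $\widehat\pi$ is not charged to the learner, and ties may be broken in any way. We use one standard bound.

**Lemma 1.1** (Singh & Yee, 1994). *A policy $\pi$ that is greedy for $Q$ satisfies $\|V^*-V^\pi\|_\infty\le2h\|Q-Q^*\|_\infty$.*

Contraction gives $\|\widehat Q-Q^*\|_\infty\le h\|(\widehat P-P)V^*\|_\infty$, and hence

$$\|\ell_r\|_\infty\le2h^2\|(\widehat P-P)V^*\|_\infty. \tag{2}$$

### 1.2. Overview of the results

Grünewälder et al. (2012) proposed learning the operator $f\mapsto Pf$ as an RKHS embedding and then running dynamic programming on it. They argued that this is easier than estimating the transition probabilities. For their analysis they divided the signed weights of the embedding by their $\ell_1$ norm, which yields a weighted simulator. The same constraint appears in later work (Yao et al., 2014; Lever et al., 2016).

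This leaves two questions. Is learning expectations easier than learning *any* probabilistic model that is good enough for planning? Can the contraction property be imposed at little cost?

Under standard cryptographic assumptions, the answers are yes and no, respectively. Theorem 3.1 shows that learning a simulator, weighted or not, is equivalent to agnostically learning halfspaces with a margin. Learning the embedding needs only least squares. Theorem 4.1 gives a separation for the ordinary quadratic kernel.

### 1.3. Scope of the results

First, the lower bounds apply to all efficient learners and all circuits. They therefore cover any efficiently sampled generative model of the next state, whatever its architecture or training objective, provided it is fitted without the reward. The model need not be accurate in any distance or predict any value correctly. Only its greedy policies are assessed.

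Second, the obstruction is purely computational. Polynomially many samples determine a suitable Markov kernel. In Theorem 4.1 the true dynamics also have a small simulator.

Third, the difficulty does not come from exploration or distribution shift. Theorem 3.1 holds when $\nu$ dominates the state-action distribution of every policy up to a factor of 12.

### 1.4. Relation to existing work

Ávila Pires & Szepesvári (2016) bound the planning loss of factored linear models under contraction conditions. Cui & Yang (2020) obtain a Markov kernel from least squares under an anchor-state assumption. They show that without anchors their estimate may have negative entries, although value iteration on it still works. Golowich et al. (2023) compute succinct "emulators" that support certain Bellman backups, and ask whether these lead to further model-based algorithms. We know of no earlier lower bound on the time needed to learn an arbitrary model that is good for planning in a linear MDP.

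The statistical separations of Sun et al. (2019) and Tu & Recht (2019) favour model-based methods. The computational lower bounds of Kane et al. (2022) and Golowich et al. (2024) concern problems in which finding a good policy is itself hard. In our setting it is easy. Value-aware model learning (Farahmand et al., 2017) asks a model to match expectations only on a class of value functions, and Letcher et al. (2026) study recovering models from action-values. Our results place computational limits on both aims.

We use several ideas from elsewhere.

- Forcing a generator to replay its data by means of digital signatures comes from lower bounds for private synthetic data (Dwork et al., 2009; Ullman & Vadhan, 2011).
- Kearns et al. (1994) used noisy parities to prove hardness of distribution learning. Writing such constraints as quadratic inequalities follows Klivans & Sherstov (2009).
- Nearly orthogonal features appear in the lower bounds of Du et al. (2020).
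- Lemma 2.2 is a standard boosting argument (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Gopalan et al., 2023).

The main new step is to extract a classifier from a model that is only known to induce good decisions, and that may bear no resemblance to the true dynamics.

## 2. From RKHS embeddings to transition probability kernels

Put $\omega(z,z'):=\phi(z)^\top\Sigma^{-1}\phi(z')$, so that $|\omega|\le n$. Every $g\in\mathcal H_K$ satisfies $g(z)=\mathbb E_{Z\sim\nu}[\omega(z,Z)g(Z)]$. By (1), a sampled transition $(Z,X')$ therefore satisfies

$$Pf(z)=\mathbb E[\omega(z,Z)f(X')]\qquad\text{for all } f \text{ and } z. \tag{3}$$

The embedding is the regularised empirical form of (3). With $\widehat\Sigma$ the empirical counterpart of $\Sigma$, it is

$$\overline Pf(z):=\sum_{i=1}^m\alpha_i(z)f(x_i'),\qquad \alpha_i(z):=\tfrac1m\phi(z)^\top(\widehat\Sigma+\lambda I)^{-1}\phi(z_i).$$

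Starting from $Q_0=0$, iterate $Q_{k+1}=r+\gamma\overline PV_k$, where $V_k$ is $\max_aQ_k(\cdot,a)$ clipped to $[-h,h]$. The following is the usual guarantee for least-squares value iteration. A proof is included in Appendix A.

**Proposition 2.1.** *For a suitable $\lambda$ and polynomially large $m$ and $k$, with probability at least $1-\delta$, the greedy policy of $Q_k$ is $\epsilon$-optimal at every state, simultaneously for all $r\in\mathcal R$.*

Taking $f$ to be an indicator in (3) gives

$$\mathbb E[\omega(z,Z)\mid X'=x']=P(x'|z)/\mathbb P(X'=x')\ge0. \tag{4}$$

The weights of the embedding are thus noisy labels for a density ratio. Making them nonnegative, while preserving the expectations of value functions, is a supervised learning problem, which we now describe.

An *example* is a random pair $(c,b)$, where $b\in\{\pm1\}$ and $c$ lies in a Euclidean unit ball. The dimension and description length of $c$ are at most $N$, and the distribution is arbitrary. We say that *halfspaces with a margin are agnostically learnable* if some algorithm, given $\tau,\epsilon\in(0,1)$ and independent examples, runs in time $\mathrm{poly}(N,1/\tau,1/\epsilon)$ and with probability at least $2/3$ outputs a circuit $\psi$ with

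$$\mathbb P(\psi(c)\ne b)\le\inf_{\|\theta\|\le1}\mathbb P(b\,\theta\cdot c\le\tau)+\epsilon.$$

There is cryptographic evidence that no such algorithm exists (Kalai et al., 2008; Shalev-Shwartz et al., 2011).

We work with a weak form of this problem. Let

$$\mathcal U:=\{c\mapsto\max(0,\theta\cdot c+\theta_0):\ \|\theta\|+|\theta_0|\le1\}.$$

This class contains the constant $1$. A *detector* is a $\mathrm{poly}(N)$-time algorithm that draws examples and outputs a circuit $\psi$ with values in $[-1,1]$. Whenever $\max_{u\in\mathcal U}|\mathbb E[bu(c)]|\ge1/N$, the mean of $|\mathbb E[b\psi(c)]|$ over the output $\psi$ must be at least $1/\mathrm{poly}(N)$. The next lemma is proved in Appendix B.

**Lemma 2.2.** *Halfspaces with a margin are agnostically learnable if and only if a detector exists. In that case there is an algorithm* Fit *with the following property. It is given independent copies of a pair $(c,l)$ with $l\in[-1,1]$, and a closed interval $J\subseteq[-1,1]$ containing $0$ and all values of $\mathbb E[l|c]$. In time $\mathrm{poly}(N,1/\eta,\log(1/\delta))$ it outputs a $J$-valued circuit $g$ such that, with probability at least $1-\delta$,*

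$$|\mathbb E[(l-g(c))u(c)]|\le\eta\qquad\text{for all }u\in\mathcal U\cup\{\operatorname{sign}g\}.$$

Algorithm 1 applies Fit to the labels in (4). It uses $c(x):=\frac12(\phi(x,0),\phi(x,1))$.

> **Algorithm 1: Simulator from an embedding**
>
> **input** Three independent samples of transitions, a tolerance $\eta$
>
> Compute $\widehat\Sigma$ from the first sample. Let $l(z,z')$ be $\phi(z)^\top\widehat\Sigma^{-1}\phi(z')/n$, clipped to $[-1,1]$. Draw and store the random bits of Fit.
>
> **return** the circuit which, on input $z$:
> 1. runs Fit on the pairs $(c(x_i'),l(z,z_i))$ of the second sample, with $J=[-\eta,1]$, to obtain $g_z$;
> 2. outputs a state $x_i'$ of the third sample, with probability proportional to $\max(0,g_z(c(x_i')))$.

## 3. Application to MDPs

A distribution $\rho$ on $\mathcal X$ is *covered* if $\rho(x)\le12\nu(x,a)$ and $P(x|z)\le12\nu(x,a)$ for all $x,a,z$. Consider the following three statements.

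**(A)** Some efficient learner outputs a simulator which, on every instance and with probability at least $1-\delta$, satisfies $\sup_{r\in\mathcal R}\|\ell_r\|_\infty\le\epsilon$.

**(B)** Some efficient learner outputs a weighted simulator which, on every instance and for every covered $\rho$, satisfies
$$\sum_x\rho(x)\sup_{r\in\mathcal R}\mathbb E[\ell_r(x)]\le\epsilon.$$

**(C)** Halfspaces with a margin are agnostically learnable.

Statement (B) asks much less than (A). It allows negative weights, assumes coverage, averages over start states and treats one reward at a time.

**Theorem 3.1.** *For every fixed $\gamma$, (C) implies (A) and (A) implies (B). If one-way functions secure against polynomial-size circuits exist, then (B) implies (C), and the three statements are equivalent.*

*Proof.* (Outline; the full proof is in Appendices C and D.) With two actions, $V^*$ is a linear combination of three functions from $\mathcal U$. Algorithm 1 preserves their expectations, so (2) gives (A).

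For the converse, we build an MDP whose successor states are signed examples. The label of an example is hidden, and its bias is $v\cdot x$, where $x$ is the current state and $v$ is a secret vector. Good decisions force the model's preference between the two actions to track $v\cdot x$. Rewards that are active on a sparse random set of states make this preference almost linear in the values of the replayed examples, with coefficients of bounded $\ell_1$ norm. A new state is almost orthogonal to all sampled states, so such coefficients can track $v\cdot x$ only by using information about the hidden labels. A hybrid argument turns this information into a detector. □

The theorem identifies what a contraction costs. Value iteration with the embedding needs the expectation of one known function at a time, and (3) supplies it. A model with bounded weights, fixed before the reward is known, must account for every direction in which a value function might correlate with the weights. Finding such correlations is agnostic learning.

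**Sample complexity:** If time is unlimited, a search over a net of $\mathcal U$ serves as a detector that uses polynomially many examples. Algorithm 1 then gives a Markov kernel with the guarantee in (A) from polynomially many transitions, with no assumption.

## 4. A hard problem for the quadratic kernel

The feature map in the proof of Theorem 3.1 verifies signatures. For ordinary simulators a standard kernel suffices. Let $\mathcal X=\{\mathsf S,\mathsf Y,\mathsf G,\mathsf B\}\times\{0,1\}^N$, write $\bar x_j=(-1)^{x_j}$, and put

$$K\big((e,x,a),(e',x',a')\big)=\mathbf 1\{e=e',\,a=a'\}\Big(\frac{1+\bar x\cdot\bar x'}{N+1}\Big)^2. \tag{5}$$

Its RKHS consists of the functions that have degree at most two in $x$ for each $(e,a)$. Multilinear monomials in $\bar x$ are orthogonal under the uniform $\nu$. Every $P$ with range in $\mathcal H_K$ therefore gives an instance of size $\mathrm{poly}(N)$.

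The *learning parity with noise* (LPN) assumption is the following. For some constant noise rate in $(0,\frac12)$ and a uniform secret $s_0\in\mathbb F_2^{N-1}$, polynomial-size circuits have negligible advantage in distinguishing independent pairs $(a,\,s_0\cdot a+\text{noise})$, with $a$ uniform, from uniform strings. It implies that one-way functions exist. The next theorem is proved in Appendix E.

**Theorem 4.1.** *Assume LPN and fix $\gamma$. For the kernel (5), no $\mathrm{poly}(N)$-time learner outputs a simulator satisfying $\mathbb E[\ell_r(x)]\le N^{-8}$ for all large $N$, all $P$ with range in $\mathcal H_K$, all $r\in\mathcal R$ and all $x$. This holds even if the learner may sample from $P(\cdot|z)$ at adaptively chosen $z$.*

The idea is that an embedding provides expectations at a state it has never seen, whereas a simulator provides samples there. In our instance those samples are noiseless parity equations, to which Gaussian elimination applies.

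**Corollary 4.2.** *Assume LPN and fix $\gamma$. The signed embedding gives near-optimal policies for all linear rewards in polynomial time, and a Markov kernel that does so can be learnt from polynomially many samples. However, (A) and (B) are both false.*

*Proof.* The first claims are Proposition 2.1 and the last paragraph of Section 3. Theorem 4.1 rules out (A), since $\ell_r\le2h$. Theorem 3.1 then rules out (B). □

## 5. Conclusions and Outlook

Under LPN, learning expectation operators has a super-polynomial advantage over learning simulators, already in linear MDPs. No efficient normalisation or projection can make the embedding a non-expansion while retaining its guarantee.

Our lower bounds concern inverse-polynomial accuracy and models that generate states of the given MDP. They do not cover latent models with freely chosen reward features. It also remains open whether Theorem 4.1 extends to weighted simulators, and which learning problem replaces (C) when there are many actions.

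## Appendix

### A. Proof of Proposition 2.1

By (1), a function $\theta\cdot\phi$ bounded by $M$ has $\|\theta\|\le M\sqrt n$. Let $\mathcal V$ be the class of functions $\max_a\theta\cdot\phi(\cdot,a)$, clipped to $[-h,h]$, with $\|\theta\|\le3hn$. Take $\lambda=\eta\le1/(4n)$. By Hoeffding's inequality and a net over $\theta$, polynomially many samples ensure, with probability $1-\delta$,

$$\|\widehat\Sigma-\Sigma\|\le\eta,\qquad \sup_{V\in\mathcal V}\Big\|\tfrac1m\sum_i\phi(z_i)V(x_i')-\mathbb E[\phi(Z)V(X')]\Big\|\le\eta.$$

Then $\|(\widehat\Sigma+\lambda I)^{-1}\|\le2n$. Each $Q_k$ has a coefficient vector of norm at most $\sqrt n+2hn\le3hn$, so $V_k\in\mathcal V$.

If $PV=\theta_V\cdot\phi$, then $\mathbb E[\phi(Z)V(X')]=\Sigma\theta_V$ and $\|\theta_V\|\le h\sqrt n$. Hence $\|\overline PV-PV\|_\infty\le2n\eta(1+2h\sqrt n)\le6hn^2\eta$ on $\mathcal V$. It follows that

$$\|Q_{k+1}-Q^*\|_\infty\le\gamma\|Q_k-Q^*\|_\infty+6hn^2\eta,$$

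and Lemma 1.1 completes the proof. □

### B. Proof of Lemma 2.2

**An agnostic learner gives a detector.** Suppose $|\mathbb E[bu]|\ge1/N$, where $u=\max(0,L)$ and $L=\theta\cdot c+\theta_0$. If $|\mathbb Eb|\ge1/N$, the constant $1$ is a suitable output. Otherwise, the identity $2u=1+\int_0^1\operatorname{sign}(L-s)\,ds$ gives a sign $\zeta$ with

$$\int_0^1\mathbb P(\zeta b(L-s)>0)\,ds\ge\frac12+\frac1{2N}.$$

Also $\int_0^1\mathbb P(|L-s|\le\frac1{8N})\,ds\le\frac1{4N}$. So for some $s$ we have $\zeta b(L-s)>\frac1{8N}$ with probability at least $\frac12+\frac1{4N}$.

On the points $(c,1)/2$ this is a halfspace with margin $\frac1{32N}$. Run with accuracy $\frac1{8N}$, the agnostic learner finds a circuit of correlation at least $\frac1{4N}$ with probability $2/3$. The detector outputs either this circuit or the constant, with equal probability.

**A detector gives Fit.** Start with $g=0$. In each round, form examples whose labels satisfy $\mathbb E[b|c,l]=(l-g(c))/2$, and run the detector with size parameter at least $\max(N,2/\eta)$. There is an inverse polynomial $\sigma\le\eta/2$ with the following property: if some $u\in\mathcal U$ violates the conclusion, each run returns $\psi$ with $|\mathbb E[b\psi]|\ge\sigma$ with probability at least $\sigma$.

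Repeat the run polynomially many times. On fresh examples, estimate to within $\sigma/4$ the correlations of all candidates $\pm\psi$ and of $\pm\operatorname{sign}g$. If no estimate reaches $3\sigma/4$, stop; the conclusion then holds. Otherwise we have a candidate with $\mathbb E[(l-g)\psi]\ge\sigma$, and we replace $g$ by the projection of $g+\sigma\psi$ onto $J$.

Each update lowers $\mathbb E(\mathbb E[l|c]-g)^2$ by at least $\sigma^2$, so there are at most $\sigma^{-2}$ updates. A union bound over the rounds gives the stated confidence.

**Fit gives an agnostic learner.** Use $l=b$ and $J=[-1,1]$. For $\|\theta\|\le1$, let $R$ be $\theta\cdot c/\tau$ clipped to $[-1,1]$. It is a combination of elements of $\mathcal U$ whose coefficients have absolute sum at most $5/\tau$. Therefore

$$\mathbb E[b\operatorname{sign}g]\ge\mathbb E|g|-\eta\ge\mathbb E[gR]-\eta\ge\mathbb E[bR]-\frac{6\eta}\tau\ge1-2\mathbb P(b\,\theta\cdot c\le\tau)-\frac{6\eta}\tau.$$

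Take $\eta=\epsilon\tau/3$ and output $\operatorname{sign}g$. □

### C. Proof of Theorem 3.1: (C) implies (A) implies (B)

We analyse Algorithm 1. With polynomial sample sizes, each of the following three steps fails with probability at most $\delta/3$.

First, $|l-\omega/n|\le\eta$ everywhere, by concentration of $\widehat\Sigma$. By (4), $\mathbb E[l(z,Z)|c(X')]$ then lies in $[-\eta,1]$, as Fit requires.

Second, Fit succeeds for all $z$. There are at most $2^{n+1}$ pairs $z$, and its cost is polynomial in the logarithm of the inverse failure probability. Write $g_z^+=\max(0,g_z)$, and regard functions of $c(x)$ as functions of $x$. By (3),

$$|n\,\mathbb E[g_z^+(X')u(X')]-Pu(z)|\le3n\eta\qquad(u\in\mathcal U).$$

Third, by Hoeffding's inequality and a net of $\mathcal U$, the same bound with $4n\eta$ holds for the average over the third sample, for all $z$ and $u$.

The case $u=1$ shows that the total weight is within $4n\eta$ of one. After normalising, $\|\widehat Pu-Pu\|_\infty\le8n\eta$ for all $u\in\mathcal U$.

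For any $r\in\mathcal R$ we have $Q^*=\theta\cdot\phi$ with $\|\theta\|\le h\sqrt n$. Writing $Q_a=Q^*(\cdot,a)$,

$$V^*=(Q_1-Q_0)^++Q_0^+-(-Q_0)^+.$$

This is a combination of elements of $\mathcal U$ with total coefficient at most $7h\sqrt n$. By (2), $\|\ell_r\|_\infty\le112h^3n^{3/2}\eta$, which proves (A). Since $\ell_r\le2h$, applying (A) with accuracy $\epsilon/2$ and $\delta=\epsilon/(4h)$ gives (B). □

### D. Proof of Theorem 3.1: (B) implies (C)

We use the following fact (Rompel, 1990; Goldreich, 2004, Sec. 6.5.2). If one-way functions exist, there is a stateless public-key signature scheme that is *strongly unforgeable*. This means that a polynomial-size circuit with the verification key and a signing oracle has negligible probability of producing a valid message-signature pair that the oracle did not return. We use security parameter $N$.

By Lemma 2.2 it suffices to construct a detector. We may assume that $N$ is large and that $c\in\mathbb R^N$. Suppose $|\mathbb E[bu(c)]|\ge1/N$ for $u=\max(0,L)\in\mathcal U$. The affine function $L$ is used only in the analysis.

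The detector outputs the constant $1$ with probability $\frac12$, so we may assume $|\mathbb Eb|<\frac1{2N}$. Let $\mathcal D_\pm$ be the equal mixture of the law of $c$ given $b=\pm1$ and the uniform law on the signed basis vectors. These laws can be sampled by rejection, with negligible error. Put $\mathcal D_0=(\mathcal D_++\mathcal D_-)/2$. For every $\psi$ with $|\psi|\le1$,

$$\big|\mathbb E[b\psi]-(\mathcal D_+\psi-\mathcal D_-\psi)\big|\le|\mathbb Eb|, \tag{6}$$

where $\mathcal D\psi$ denotes the mean of $\psi$ under $\mathcal D$. In particular, $\Delta:=(\mathcal D_+u-\mathcal D_-u)/2$ satisfies $|\Delta|\ge\frac1{4N}$.

**Step 1: the MDP.** Let $D=N^3$ and $S=\{\pm D^{-1/2}\}^D$. Draw a key pair and a uniform $v\in S$. There are three kinds of state:

- points $x\in S$, with features $(1,x)/2$;
- *signed states* $y=(c,\iota,\sigma)$, where $\|c\|\le1$, $\iota\in\{\pm1\}^N$ is a tag and $\sigma$ is a valid signature of $(c,\iota)$, with features $(1,c,\iota/\sqrt N)/2$;
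- all other strings, including a state $\bot$, with the single feature $1$.

Different kinds of state and different actions use disjoint blocks of coordinates.

Action 1 at $x\in S$ draws $c$ from $\frac{1+v\cdot x}2\mathcal D_++\frac{1-v\cdot x}2\mathcal D_-$, attaches a uniform tag and signs the pair. Every other transition leads to $\bot$. Thus $Pf\in\mathcal H_K$ for all $f$.

Under $\nu$ the action is uniform. The state is, with probability $\frac13$ each, uniform on $S$, a signed state generated with $c\sim\mathcal D_0$, or $\bot$. This is an instance of size $\mathrm{poly}(N)$: the basis vectors in $\mathcal D_0$ ensure the lower bound on $\Sigma$ in the $c$ coordinates. The uniform law $\rho$ on $S$ is covered.

We generate the sample as follows. If $z_i$ is action 1 at a point of $S$, call that point $x_i$; otherwise put $x_i=0$. Draw $b_i\in\{\pm1\}$ with mean $v\cdot x_i$, draw $c_i\sim\mathcal D_{b_i}$, and tag and sign it to obtain $y_i$. This $y_i$ is the signed state of the $i$th transition if that transition contains one, and is otherwise unused.

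Run the learner of (B) with an inverse-polynomial accuracy $\epsilon$, fixed in Step 2. Then $m=\mathrm{poly}(N)$. Except with negligible probability, any two of the $m$ tags agree in at most $2N/3$ places. We work on this event.

**Step 2: good decisions determine an index.** Let $k$ be the least integer with $\xi:=(2/3)^k\le N^{-5}$, and put $p=2^{-k}\ge N^{-9}/2$. Choose a uniform set of $k$ tag positions and a uniform pattern on them. Let $T$ be the set of signed states whose tags match the pattern. Then

$$\mathbb P(y\in T)=p\ \text{ for every signed } y,\qquad \mathbb P(y_i,y_j\in T)\le p\xi\quad(i\ne j). \tag{7}$$

Independently, draw $x\sim\rho$ and $t$ uniform on $[-2h,2h]$. Let action 0 have reward zero everywhere. With $\Lambda=10h^2$, let action 1 have reward

- $-t-\Lambda\cdot(\text{Hamming distance from } x)$ on $S$;
- $L(c)-\Lambda\cdot(\text{number of mismatches with the pattern})$ on signed states;
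- $-\Lambda$ elsewhere.

Dividing this reward by $12h^2D$ puts it in $\mathcal R$ and leaves greedy policies unchanged. We work with the unscaled reward.

In the true MDP, $Q^*(x,0)=0$ and $Q^*(x,1)=q-t$, where

$$q=\gamma p\,(\mathcal D_0u+\Delta\,v\cdot x)\in[0,1].$$

In the model, first force action 0 outside $T\cup\{x\}$. The resulting value function is bounded by $2h^2$. Evaluated against it, action 1 at a forced state is worth at most $2h-\Lambda+2h^2<-2h^2$. This value function therefore solves the unrestricted equations.

Now let $V_T$ be the model's value function when action 0 is forced at $x$ as well. It does not depend on $t$, and $\|V_T\|_\infty\le h$. Define

$$I:=\gamma\widehat PV_T(x,1)-\gamma\widehat PV_T(x,0)\in[-2h,2h].$$

If $t>I$, then $V_T$ solves the unrestricted equations and only action 0 is greedy at $x$. Conversely, if action 0 is greedy at $x$, then $\widehat V=V_T$ by uniqueness, and so $t\ge I$.

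Whenever $t$ lies strictly between $I$ and $q$, the model therefore chooses the wrong action and loses at least $|t-q|$. Averaged over $t$, its loss is at least $(I-q)^2/(8h)$. Taking $\epsilon=(p\xi)^2/(96h^3D)$ in (B) gives

$$\mathbb E|I-q|\le p\xi. \tag{8}$$

**Step 3: the index is almost linear.** A *run* from $z$ calls the simulator first at $z$ and thereafter at the current state with action 0. Before each call it stops with probability $1-\gamma$. The weight of a visit is the product of the weights output so far. Let $R(z)$ be the set of signed states output during the run. Then $\mathbb E|R(z)|\le h$ and $\mathbb E\binom{|R(z)|}2\le h^2$.

Let $A(z,y)$ be the expected weight of the first visit to $y$, counting zero if there is none. Then $|A(z,y)|\le\mathbb P(y\in R(z))\le\gamma$.

Off $T$ we have $V_T=\gamma\widehat PV_T(\cdot,0)$. Iterating shows that $\gamma\widehat PV_T(z)$ is the expectation of the weight times $V_T$ at the run's first visit to $T$. For a fixed model and a fixed $T$, this gives

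$$\Big|\gamma\widehat PV_T(z)-\sum_{y\in T}A(z,y)V_T(y)\Big|\le h\,\mathbb E\binom{|R(z)\cap T|}2. \tag{9}$$

For $y=(c,\iota,\sigma)\in T$, put $A_a(y)=A((y,a),y)$ and $e(y)=\sum_a\mathbb P(R(y,a)\text{ meets }T\setminus\{y\})$. The same representation gives $|\gamma\widehat PV_T(y,a)-A_a(y)V_T(y)|\le2h\,e(y)$. So $V_T(y)$ is, up to $2h\,e(y)$, a fixed point of the scalar $\gamma$-contraction

$$s\mapsto\max\{A_0(y)s,\ L(c)+A_1(y)s\}.$$

The exact fixed point is $u(c)/(1-A_1(y))$, as one checks separately for $L(c)\ge0$ and $L(c)<0$. Therefore

$$\Big|V_T(y)-\frac{u(c)}{1-A_1(y)}\Big|\le2h^2e(y). \tag{10}$$

Signed states other than $y_1,\dots,y_m$ contribute negligibly in expectation. Indeed, the learner and the runs from all $(x,a)$ and $(y_i,a)$, truncated at $N$ steps, can be executed by a polynomial-size circuit with a signing oracle, once the examples are fixed by averaging. A visit to another signed state would be a forgery. The truncation error is negligible because run lengths have geometric tails.

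Now take $z=(x,a)$ and average over $T$, which is independent of the model. By (7), the error in (9) is at most $h^3p\xi$. Substituting (10) into the sum in (9) costs at most

$$2h^2\,\mathbb E_T\sum_{y\in T}\mathbb P(y\in R(z))\,e(y)\le2h^2\cdot h\cdot2h\cdot p\xi.$$

Both bounds hold up to negligible terms. Define

$$w_i:=\frac{A((x,1),y_i)-A((x,0),y_i)}{1-A_1(y_i)},\qquad\text{so that}\quad\sum_i|w_i|\le2h^2.$$

If the condition on the tags fails, set all $w_i=0$. We have shown that the average of $I$ over $T$ differs from $p\sum_iw_iu(c_i)$ by at most $10h^4p\xi$ in expectation, plus a negligible term.

Multiply by $v\cdot x$, which is bounded by one and has mean $0$ and variance $1/D$. Using (8) and dividing by $p$, we obtain

$$\Big|\sum_i\mathbb E[(v\cdot x)\,w_i\,u(c_i)]\Big|\ge\frac{\gamma|\Delta|}D-12h^4\xi\ge\frac\gamma{4N^4}-\frac{12h^4}{N^5}. \tag{11}$$

**Step 4: extracting a detector.** Let $F_{i,j}$ be the value of $\mathbb E[(v\cdot x)w_iu(c_i)]$ when the $c_{j'}$ with $j'\le j$ and $j'\ne i$ are drawn from $\mathcal D_0$ instead of $\mathcal D_{b_{j'}}$. The left side of (11) is $|\sum_iF_{i,0}|$.

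Let $\mathbb E_0$ refer to the experiment in which all of $c_1,\dots,c_m$ come from $\mathcal D_0$. There $v$ is independent of the sample, of $x$ and of the $w_i$. Write $\mathcal D_\pm=(1\pm\chi)\mathcal D_0$, where $|\chi|\le1$. Changing the law of $c_i$ and then averaging over $v$ gives

$$F_{i,m}=\mathbb E_0\big[(v\cdot x)\big(1+(v\cdot x_i)\chi(c_i)\big)w_iu(c_i)\big]=\tfrac1D\,\mathbb E_0\big[(x\cdot x_i)\chi(c_i)w_iu(c_i)\big].$$

Since $x$ is uniform on $S$ and independent of the $x_i$,

$$\sum_i|F_{i,m}|\le\frac{2h^2}D\,\mathbb E\max_i|x\cdot x_i|\le\frac{2h^2}D\sqrt{\frac{2\log(2m)}D}=o(N^{-4}).$$

Together with (11), this gives $\sum_{i\ne j}|F_{i,j-1}-F_{i,j}|\ge\gamma/(8N^4)$ for large $N$.

Choose $i\ne j$ uniformly. Fix all the randomness of the experiment defining $F_{i,j}$ except $c_j$, including the keys and the coins used for signing and learning. Let $\psi(c)\in[-1,1]$ be the value of $(v\cdot x)w_i/(2h^2)$ when $c_j=c$. Since $\mathcal D_b-\mathcal D_0=b(\mathcal D_+-\mathcal D_-)/2$,

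$$F_{i,j-1}-F_{i,j}=h^2\,\mathbb E\big[u(c_i)\,b_j\,(\mathcal D_+\psi-\mathcal D_-\psi)\big].$$

The unknown factor $u(c_i)$ is bounded by one. Averaging over $i$ and $j$ therefore gives

$$\mathbb E|\mathcal D_+\psi-\mathcal D_-\psi|\ge\frac\gamma{8h^2N^4m^2}.$$

The function $\psi$ does not involve $L$. To evaluate it, sign $c$, run the learner and estimate $w_i$ from runs of the resulting simulator. The denominator of $w_i$ is at least $1-\gamma$, so polynomially many runs give any desired inverse-polynomial expected error. Storing the coins of these runs and clipping to $[-1,1]$ gives a circuit that retains half of the last bound.

By (6), outputting this circuit or the constant $1$, each with probability $\frac12$, is a detector. □

### E. Proof of Theorem 4.1

**The MDP.** For $s\in\{0,1\}^N\setminus\{0\}$ and $f\in[-1,1]$, let $\mathcal L_{s,f}$ be the law on $\{0,1\}^N$ with masses $2^{-N}(1-f\cdot(-1)^{s\cdot c})$. Fix $v\in\{0,1\}^N$ and put $f(x)=\bar v\cdot\bar x/N$. The transitions are:

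- action 1 at $(\mathsf S,x)$ leads to $(\mathsf Y,c)$ with $c\sim\mathcal L_{s,f(x)}$;
- action 0 at $(\mathsf S,x)$, and both actions in class $\mathsf B$, lead to $(\mathsf B,0)$;
- both actions in classes $\mathsf Y$ and $\mathsf G$ lead to $(\mathsf G,0)$.

They are affine in $x$, so $P$ has range in $\mathcal H_K$. At $x_0=(\mathsf S,v)$, action 1 always produces $c$ with $s\cdot c$ odd.

**A good simulator produces a noiseless equation.** Suppose a learner as in the theorem exists, and let $\delta=N^{-5}$. Write $W_a=\widehat Q(x_0,a)-r(x_0,a)$. Since the model is an MDP, $W_a$ is the largest expected discounted reward from time 1 onwards, over policies that start with $(x_0,a)$.

We use at most $N+2$ rewards in $\mathcal R$, each with action gap at least $\delta$ at $x_0$. With probability at least $1-(N+2)N^{-8}/\delta=1-O(N^{-2})$, the model chooses correctly at $x_0$ for all of them. We work on this event. Unspecified rewards below are zero.

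*(i)* Give reward $\frac1{2h}$ in $\mathsf Y$ and $\mathsf G$, reward $-\frac1{2h}$ in $\mathsf B$, and reward $\delta-\gamma$ for action 1 in $\mathsf S$. The correct action is 1. As $W_1\le\gamma/2$, we get $W_0\le\delta-\gamma/2$.

Take any policy in the model that starts with $(x_0,0)$, and let $\tau\ge1$ be its first time outside $\mathsf B$. Making it play 0 in $\mathsf S$ does not change $\tau$, and shows that $W_0\ge-\gamma/2+\mathbb E[\gamma^\tau]/(2h)$. Thus $\mathbb E[\gamma^\tau]\le2h\delta$ for every policy. Consequently

$$|W_0|\le2h^2\delta\quad\text{for every } r\in\mathcal R\text{ that vanishes on }\mathsf B. \tag{12}$$

Next consider the policy that starts with $(x_0,1)$ and then always plays 0. Let $\tau_{\mathsf Y}$ be its first time in $\mathsf Y$. Let $\tau_j$ be its first time at a state $(\mathsf Y,c)$ whose integer inner product $s\cdot c$ equals $j$.

*(ii)* Give reward $-1$ in $\mathsf Y$, and reward $\gamma/2$ for action 1 in $\mathsf S$. The correct action is 0. By (12),

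$$-h\,\mathbb E[\gamma^{\tau_{\mathsf Y}}]\le W_1\le-\gamma/2+2h^2\delta.$$

For large $N$ this gives $\mathbb E[\gamma^{\tau_{\mathsf Y}}]\ge\gamma/(4h)$.

*(iii)* For each even $j\in\{0,\dots,N\}$, give reward $(1-(s\cdot c-j)^2)/N^2$ for action 1 at $(\mathsf Y,c)$, and reward $\delta$ for action 0 in $\mathsf S$. The correct action is 0, so (12) gives $W_1\le3h^2\delta$. Playing 1 at time $\tau_j$ and 0 at all other positive times earns at least $\mathbb E[\gamma^{\tau_j}]/N^2$. Hence $\mathbb E[\gamma^{\tau_j}]\le3h^2\delta N^2$.

Now make runs from $(x_0,1)$, as defined in Appendix D, until one reaches $\mathsf Y$, and output the first $c$ it sees there. By (ii), a run reaches $\mathsf Y$ with probability at least $\gamma/(4h)$. By (iii), it yields an even $s\cdot c$ with probability at most $3h^2\delta N^3$. Allowing only $N$ runs of $N$ steps adds negligible error. In polynomial time we thus obtain $c$ with $s\cdot c$ odd, with probability $1-O(N^{-2})$.

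**The distinguisher.** Flipping the last bit of an LPN sample gives a draw from $\mathcal L_{s,\beta}$, where $s=(s_0,1)$ and $\beta>0$ is a constant. Leaving it unflipped gives a draw from $\mathcal L_{s,-\beta}$. Mixing with uniform strings gives $\mathcal L_{s,f}$ for any $|f|\le\beta$.

Repeat the following $2N$ times, with fresh samples and randomness.

1. Draw a uniform $v$ and a uniform invertible matrix $M$ over $\mathbb F_2$.
2. Run the learner. If it queries action 1 at some $(\mathsf S,x)$ with $|f(x)|>\beta$, halt and answer "LPN". Otherwise answer such a query with $(\mathsf Y,Mc)$, where $c$ is produced as above with bias $f(x)$. All other transitions are known.
3. Extract $c'$ from the resulting simulator and record $M^{-1}c'$. Record $0$ if extraction fails.

Answer "LPN" if some vector has inner product 1 over $\mathbb F_2$ with all $2N$ records. This is decided by Gaussian elimination.

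Given LPN samples, each repetition faithfully simulates the MDP with secret $M^{-\top}s$ until it halts. So with probability $1-O(1/N)$, either we halt or $s$ satisfies all the equations. In both cases the answer is "LPN".

Given uniform samples, the learner's view is independent of $v$ and $M$. By Hoeffding's inequality, each query causes a halt with probability at most $2e^{-\beta^2N/2}$. Since $c'$ is independent of $M$, each record is either zero or a uniform nonzero vector, and the records are independent. The equations are therefore solvable with probability at most

$$2^N\Big(\frac{2^{N-1}}{2^N-1}\Big)^{2N}\to0.$$

This contradicts LPN. □
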